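\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\MI}{\mathbf{I}}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
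\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{Dependence of the Classical Information Rate on the Initial State of Quantum Channels with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study classical communication without feedback over a quantum channel with finite-dimensional memory, using product states from a finite ensemble and local measurements with finitely many outcomes. Cao and Vontobel showed that, if the channel is indecomposable, the information rate of an i.i.d.\ input does not depend on the initial state. We determine the worst-case dependence without this hypothesis. The largest difference between the normalized mutual informations of two initial states, over all input distributions, converges to the supremum of the rate differences of block-i.i.d.\ inputs. This gives a necessary and sufficient condition for the rates of all input processes to be independent of the initial state. We also find the weakest sufficient condition that involves only the maps applied to the memory. It allows the memory to retain quantum information forever. For indecomposable channels we bound the unnormalized difference by a constant, which is optimal as a function of the summed trace distance between the memory states. Under the new condition the unnormalized difference can grow like $n^{2/3}$, and it obeys no universal sublinear bound.
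\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{quantum} channel with memory acts on an input system together with a memory system, which is handed on from one use to the next~\cite{KW}. Suppose that each input is prepared in one of finitely many states and that each output is measured separately. The result is a channel with classical input, classical output, and a quantum state. Cao and Vontobel~\cite{CV} call it a classical-input classical-output quantum-state channel (CC-QSC). Throughout this paper the alphabets are finite, the memory has finite dimension $d$, and there is no feedback.

The users usually do not know the initial state of the memory, so one would like the information rate not to depend on it. Let $\I(Q,\rho)$ be the mutual information between $n$ inputs with distribution $Q$ and the corresponding outputs, when the memory starts in the state $\rho$. Our object of study is
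\begin{equation}\label{eq:Delta}
\Delta_n\triangleq\max_{Q\text{ on }\cX^n}\ \max_{\alpha,\beta}\ \bigl[\I(Q,\alpha)-\I(Q,\beta)\bigr].
\end{equation}
The main theorem of~\cite{CV} says that the bracket is $o(n)$ when the input is i.i.d.\ and the channel is \emph{indecomposable}, which means that every long input sequence makes the memory forget its initial state. Its proof follows Gallager~\cite{Gallager} and Bowen, Devetak, and Mancini~\cite{BDM}, whose arguments also cover general inputs. All of them wait until the memory has forgotten and then use the continuity of entropy. They do not apply to a memory that never forgets.

We improve this theorem in three ways.
\begin{itemize}
\item \emph{Arbitrary channels} (Theorem~\ref{thm:main}). For every CC-QSC, $\Delta_n/n$ converges. Its limit is the supremum of the rate differences of block-i.i.d.\ inputs. Thus the conclusion of~\cite{CV}, required for blocks of every length, is equivalent to the same conclusion uniformly over all inputs. This appears to be new even for classical finite-state machine channels (FSMCs).
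\item \emph{The weakest hypothesis on the memory} (Theorem~\ref{thm:single}). We have $\Delta_n=o(n)$ if, for every input word, the peripheral space of the map applied to the memory consists of a single block. Indecomposability forces this space to be one-dimensional, whereas the new condition allows it to be a full matrix algebra. If the condition fails, then some channel with the same memory maps, and possibly other alphabets, has a rate that depends on the initial state.
\item \emph{An optimal bound} (Theorem~\ref{thm:bound}). For indecomposable channels, $\Delta_n$ is bounded. We find the best bound in terms of $|\cY|$ and the summed trace distance between the two memory states. It does not involve $d$ or $|\cX|$.
\end{itemize}

The first result is the main one, and the usual blocking argument does not give it. A block on which two initial states behave differently may also erase a little of the distinction between them, and then repeating the block gives no difference in rate. For a quantum memory this loss can be arbitrarily small without being zero. We must therefore find blocks that preserve the distinction exactly, and show that such blocks account for the whole difference under an arbitrary input.

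Section~\ref{sec:review} reviews indecomposable channels. Section~\ref{sec:phases} introduces the phases of a CC-QSC. Section~\ref{sec:rate} proves the first two results, and Section~\ref{sec:bound} the third. Section~\ref{sec:example} gives qubit channels that satisfy the new condition and for which $\Delta_n/n$ tends to zero arbitrarily slowly. It also shows that the property $\Delta_n=o(n)$ is undecidable. Section~\ref{sec:conclusion} concludes.

\subsection{Further references}
The results of~\cite{BDM} and of Kretschmann and Werner~\cite{KW} allow entangled inputs and joint measurements, which we do not treat, but they assume that the memory forgets. Gallager's argument is extended to channels with deletions in~\cite{LT}, and memory loss in products of quantum channels is studied in~\cite{Pathirana}. For the ergodic theory of a classical Markov channel with a given stationary input, see~\cite{KR,GDG}.

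Several of our tools come from other problems. We use the operator system of a channel, due to Duan, Severini, and Winter~\cite{DSW}. Singh, Rahaman, and Datta~\cite{SRD} observed that these systems stabilize along the powers of one channel and related them to its peripheral space. We use the same stabilization along an arbitrary input sequence. Lagarias and Wang~\cite{LW} used a chain condition in a related way to reduce questions on matrix products to periodic products. The telescoping identity in the proof of Theorem~\ref{thm:main} is the one used for comparing channels in the theory of K\"orner and Marton~\cite{KM}.

\subsection{Notations}
\begin{itemize}
\item Sans-serif letters denote random variables. Entropy and mutual information are written $\Ent$ and $\MI$, and logarithms have base~$2$. We put $q=|\cY|$ and $\ell=\log q$.
\item A \emph{word} is a finite string over $\cX$, nonempty unless we say otherwise. Its length is $|w|$, and $uv$ is $u$ followed by $v$.
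\item A \emph{state} is a density operator on the memory space $\cH$. CPTP means completely positive and trace-preserving.
\item The trace norm is $\|\cdot\|_1$, and $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. For maps, $D(\cA,\cB)$ is the maximum of $D(\cA\rho,\cB\rho)$ over states $\rho$. Positive trace-preserving maps do not increase the trace norm of a Hermitian operator.
\end{itemize}

\section{Review of Indecomposable Channels}\label{sec:review}
A CC-QSC is a family $\{\cN^{y|x}\}_{x\in\cX,y\in\cY}$ of completely positive maps on the operators of $\cH$ such that each \emph{memory map} $\cT_x\triangleq\sum_y\cN^{y|x}$ preserves the trace. For $w=x_1\cdots x_n$ put
\[
\cN^{\vy|w}=\cN^{y_n|x_n}\cdots\cN^{y_1|x_1},\qquad \cT_w=\cT_{x_n}\cdots\cT_{x_1}.
\]
The empty word gives the identity map. From the initial state $\rho$, the input $w$ produces the output $\vy$ with probability $\tr\cN^{\vy|w}\rho$. The channel is indecomposable if
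\[
\tau_n\triangleq\max_{|w|=n}\max_{\alpha,\beta}D(\cT_w\alpha,\cT_w\beta)\longrightarrow0.
\]
The definition in~\cite{CV} asks for this separately for each pair $\alpha,\beta$, which is equivalent by linearity and finite dimension. The number $\tau_n$ is the largest operator norm of a $\cT_w$ with $|w|=n$ on the traceless Hermitian operators. Hence $\tau_{n+m}\le\tau_n\tau_m$, and $\sum_n\tau_n<\infty$ for an indecomposable channel.

An FSMC with law $W$ is the special case
\[
\cN^{y|x}\rho=\sum_{s,s'}W(y,s'|x,s)\,\langle s|\rho|s\rangle\,|s'\rangle\langle s'|.
\]
Indecomposable FSMCs go back to Blackwell, Breiman, and Thomasian~\cite{BBT}. By results of Thomasian~\cite{Thomasian} and Wolfowitz~\cite{Wolfowitz}, an FSMC is indecomposable exactly when the powers of each $\cT_w$ converge to a map of rank one.

\section{Quantum-State Channels and their Phases}\label{sec:phases}

\subsection{Block-I.I.D. Inputs}
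We begin with three elementary estimates. The second is a classical form of the argument of Alicki and Fannes~\cite{AF}.

\begin{lemma}\label{lem:info}\leavevmode
\begin{enumerate}[label=\alph*)]
\item Let $\rv C$ take at most $M$ values. Then $\MI(\rv A;\rv B|\rv U,\rv C)$ and $\MI(\rv A;\rv B,\rv C|\rv U)$ are both within $\log M$ of $\MI(\rv A;\rv B|\rv U)$.
\item Let $\rv B$ range over $M$ values. If the law of $(\rv A,\rv B,\rv U)$ changes by at most $\eta\le1$ in total variation, then $\MI(\rv A;\rv B|\rv U)$ changes by at most $\eta\log M+2$.
\item Let $Q$ and $Q'$ be distributions on $\cX^m$ and $\cX^{m'}$, and let $\bar\cT=\sum_wQ(w)\cT_w$. Then
\[
0\le\I(Q\otimes Q',\rho)-\I(Q,\rho)-\I(Q',\bar\cT\rho)\le\log d.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In a), the two differences are $\MI(\rv A;\rv C|\rv B,\rv U)-\MI(\rv A;\rv C|\rv U)$ and $\MI(\rv A;\rv C|\rv B,\rv U)$.

In b), write the two laws as $(1-\eta)P_0+\eta P_1$ and $(1-\eta)P_0+\eta P_1'$. Condition on the component of the mixture and apply a) to each law.

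In c), let $(\rv X,\rv Y)$ and $(\rv X',\rv Y')$ be the inputs and outputs of the two blocks. Since $\rv X$ and $\rv X'$ are independent, the middle expression equals $\MI(\rv X,\rv Y;\rv X',\rv Y')-\MI(\rv Y;\rv Y')\ge0$. The pair $(\rv X',\rv Y')$ is the outcome of a fixed measurement on the memory left by the first block. Holevo's bound~\cite[Theorem~12.1]{NC} therefore gives $\MI(\rv X,\rv Y;\rv X',\rv Y')\le\log d$.
\end{proof}

Iterating c) gives
\begin{equation}\label{eq:blocks}
0\le\I(Q^{\otimes N},\rho)-\sum_{b=0}^{N-1}\I(Q,\bar\cT^b\rho)\le N\log d.
\end{equation}

\begin{lemma}\label{lem:rate}
For every distribution $Q$ on $\cX^m$ and every state $\rho$, the limit
$\R(Q,\rho)\triangleq\lim_{N\to\infty}\I(Q^{\otimes N},\rho)/(Nm)$ exists.
\end{lemma}
\begin{proof}
For a CPTP map $\cT$ and a continuous function $f$ on states, the averages $\frac1N\sum_{b<N}f(\cT^b\rho)$ converge. For polynomials in the matrix entries, this is the mean ergodic theorem for the power-bounded maps $\cT^{\otimes k}$. The general case follows by uniform approximation.

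Now apply~\eqref{eq:blocks} to $Q^{\otimes l}$. Dropping the last $k$ channel uses changes the mutual information by at most $k\ell$. So the upper and lower limits in question differ by at most $(\log d)/(lm)$, for every $l$.
\end{proof}

\subsection{Phases}
We use the following structure theorem~\cite[Proposition~6.3 and Theorem~6.16]{Wolf}; see also~\cite{BNPV,SRD}. Let $\cT$ be CPTP, and let $\cP$ be its spectral projection for the eigenvalues of modulus one. Then $\cP$ is the limit of a subsequence of the powers of $\cT$. There are a decomposition $\cH=\cH_0\oplus\bigoplus_{j=1}^r\cH_j\otimes\cH_j'$ and positive definite density operators $\omega_j$ on $\cH_j'$ such that the range of $\cP$, called the \emph{peripheral space}, is
\begin{equation}\label{eq:peripheral}
\Bigl\{\,0\oplus\bigoplus_{j=1}^rA_j\otimes\omega_j:\ A_j\text{ an operator on }\cH_j\Bigr\}.
\end{equation}
We call the sets $K_j=\{\sigma\otimes\omega_j:\sigma\text{ a density operator on }\cH_j\}$ the \emph{phases} of $\cT$. The theorem also says that $\cT$ permutes them. There are at most $d$ phases, each is compact and convex, and states in distinct phases are at distance~$1$.

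\begin{definition}
A CC-QSC is \emph{single-phase} if $\cT_w$ has exactly one phase for every word $w$.
\end{definition}

For an indecomposable channel, the powers of $\cT_w$ tend to zero on traceless operators. The space~\eqref{eq:peripheral} is then one-dimensional, so the channel is single-phase. A unitary map also has one phase, although it forgets nothing. For an FSMC all the $\cH_j$ with $j\ge1$ are one-dimensional, and the two notions coincide by Section~\ref{sec:review}.

\subsection{Returning Words}\label{sec:returning}
The \emph{operator system} of a CPTP map $\cT$ with Kraus operators $\{F_a\}$ is $\cG(\cT)=\spn\{F_a^\dagger F_b\}$. It contains the identity and does not depend on the Kraus representation. Write $\cG(w)=\cG(\cT_w)$. If $\{F_a\}$ represents $\cT_u$, then
\begin{equation}\label{eq:G}
\cG(uv)=\spn\{F_a^\dagger AF_b:\ A\in\cG(v)\}\supseteq\cG(u).
\end{equation}
In particular, $\cG(uv)$ depends on $v$ only through $\cG(v)$.

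Let $\delta$ be Hermitian, with positive and negative parts $\delta_\pm$. We have $\|\cT\delta\|_1=\|\delta\|_1$ exactly when $\cT\delta_+$ and $\cT\delta_-$ have orthogonal supports. Since $\tr[(\cT\delta_+)(\cT\delta_-)]=\sum_{a,b}\|\delta_+^{1/2}F_a^\dagger F_b\delta_-^{1/2}\|_2^2$, where $\|\cdot\|_2$ is the Hilbert--Schmidt norm,
\begin{equation}\label{eq:iso}
\|\cT\delta\|_1=\|\delta\|_1\iff\delta_+A\delta_-=0\quad\text{for all }A\in\cG(\cT).
\end{equation}

\begin{definition}
A word $w$ \emph{returns to} a word $v$ if $v$ is a prefix of $w$ and $\cG(wv)=\cG(v)$. The set of such words is $\cL_v$.
\end{definition}

By~\eqref{eq:G}, every $w\in\cL_v$ has $\cG(w)=\cG(v)$. Also $\cG(ww'v)=\cG(wv)=\cG(v)$ for $w,w'\in\cL_v$, so $\cL_v$ is closed under concatenation.

For each $v$ with $\cL_v\ne\emptyset$ we fix the following objects. Their dependence on $v$ is not shown.
\begin{itemize}
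\item $\Gamma$ is the closure of $\{\cT_w:w\in\cL_v\}$. It is a compact semigroup of CPTP maps.
\item $\Gamma^L$ is the set of products of $L$ elements of $\Gamma$, and $\Gamma_\infty=\bigcap_L\Gamma^L$. The $\Gamma^L$ are nonempty, compact, and decreasing. So for any $\epsilon>0$, some $\Gamma^L$ lies within distance $\epsilon$ of $\Gamma_\infty$.
\item $\cP$ and $K_1,\dots,K_r$ are the peripheral projection and the phases of $\cT_{w_0}$, for one chosen $w_0\in\cL_v$. Note that $\cP\in\Gamma$.
\item $V$ is the real space of Hermitian operators in the range of $\cP$, and $K$ is the set of states in $V$.
\end{itemize}
From here on, ranges and ranks refer to the action on Hermitian operators.

The next lemma shows that the phases of $w_0$ serve all the words of $\cL_v$ at once. Part~c) is a form of the principle, familiar from quantum error correction~\cite{KL}, that an output cannot depend on quantum information which is left undisturbed.

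\begin{lemma}\label{lem:semigroup}\leavevmode
\begin{enumerate}[label=\alph*)]
\item Every $\cA\in\Gamma$ preserves the trace norm on $V$. There is a permutation $\pi=\pi(\cA)$ such that $\cP\cA K_j=K_{\pi(j)}$ for all $j$.
\item Every $\cA\in\Gamma_\infty$ has range $\cA V$. There is a positive trace-preserving linear map $\cJ$ with values in $V$ such that $\cA\cJ=\cA$.
\item For each $w\in\cL_v$ and each $j$ there is a distribution $W_j(\cdot|w)$ such that
\begin{equation}\label{eq:factor}
\cB\cN^{\vy|w}\rho=W_j(\vy|w)\,\cB\cT_w\rho\qquad\text{for all }\rho\in K_j,\ \cB\in\Gamma_\infty.
\end{equation}
In particular, $\tr\cN^{\vy|w}\rho=W_j(\vy|w)$ for all $\rho\in K_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:allornone}
\text{if one element of $\Gamma$ preserves $\|\delta\|_1$, then all of them do.}
\end{equation}
Every word in $\cL_v$ begins with $v$, so $\|\cA\delta\|_1\le\|\cT_v\delta\|_1\le\|\delta\|_1$ for all $\cA\in\Gamma$. If one $\cA$ preserves $\|\delta\|_1$, then so does $\cT_v$. By~\eqref{eq:iso}, so does every $\cT_w$ with $w\in\cL_v$, because $\cG(w)=\cG(v)$. Taking limits proves~\eqref{eq:allornone}.

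\textbf{Proof of a):} The map $\cP\in\Gamma$ fixes $V$ pointwise, so the first claim follows from~\eqref{eq:allornone}. Hence $\cP\cA$ is a trace-preserving linear isometry of $V$ onto itself. It maps $K=\{\delta\in V:\|\delta\|_1=\tr\delta=1\}$ onto itself, and so it permutes the connected components of the set of extreme points of $K$. By~\eqref{eq:peripheral}, these components are the sets $\{|\psi\rangle\langle\psi|\otimes\omega_j:\|\psi\|=1\}$. Their convex hulls are the phases.

We record a consequence. If $\cA\in\Gamma$, $\delta\in V$, and $\cA\delta\ge0$, then $\|\delta\|_1=\|\cA\delta\|_1=\tr\delta$, so $\delta\ge0$. Thus $(\cA|_V)^{-1}$ is positive and trace-preserving on $\cA V$.

\textbf{Proof of b):} For each $L$, write $\cA$ as a product of $L$ elements of $\Gamma$. Let $\cC_i$ be the product of the $i$ factors that act first. By compactness, there are $1\le i<j<L$, depending on $L$, with $D(\cC_i,\cC_j)\to0$ as $L\to\infty$. Both $\cC_j$ and $\cA$ are obtained from $\cC_i$ by applying a further element of $\Gamma$. Passing to a subsequence, we find $\cB,\cB',\cC\in\Gamma$ with
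\[
\cB\cC=\cC,\qquad\cA=\cB'\cC.
\]
The map $\cB$ fixes the range of $\cC$ pointwise. By~\eqref{eq:allornone}, $\cP$ is injective on this range. Hence $\operatorname{rank}\cA\le\operatorname{rank}\cC\le\dim V$. Since $\cA$ is injective on $V$, its range is $\cA V$. Take $\cJ=(\cA|_V)^{-1}\cA$.

\textbf{Proof of c):} Let $\cC=\cB\cT_w\in\Gamma$. By a) and b), $\cC V$ is a subspace of the range of $\cB$ of the same dimension, so the two are equal. We can therefore define positive maps of $V$ into itself by
\[
\mathcal M_\vy=(\cC|_V)^{-1}\cB\cN^{\vy|w}.
\]
Their sum over $\vy$ is the identity of $V$. If $\rho$ is an extreme point of $K$, it follows that each $\mathcal M_\vy\rho$ is a multiple of $\rho$. Taking traces shows that the factor is $\tr\cN^{\vy|w}\rho$. This factor is continuous in $\rho$, and it is one of the finitely many eigenvalues of $\mathcal M_\vy$. It is therefore constant on the connected set of extreme points of $K_j$. Call it $W_j(\vy|w)$. Applying $\cC$ and taking convex combinations gives~\eqref{eq:factor}.
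\end{proof}

\section{Information Rate and its Dependence on the Initial State}\label{sec:rate}
As in~\cite{CV}, the information rate of a general input process is $\limsup_n\frac1n\MI(\rv X_1^n;\rv Y_1^n)$. Define
\[
\gamma\triangleq\sup_{m\ge1}\ \sup_{Q\text{ on }\cX^m}\ \sup_{\alpha,\beta}\ \bigl[\R(Q,\alpha)-\R(Q,\beta)\bigr].
\]

\subsection{Arbitrary Quantum-State Channels}
\begin{theorem}\label{thm:main}
For every CC-QSC with finite alphabets and finite-dimensional memory,
\[
\lim_{n\to\infty}\frac{\Delta_n}{n}=\gamma.
\]
In particular, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The information rate of every block-i.i.d.\ input is independent of the initial state.
\item The information rate of every input process is independent of the initial state.
\item $\Delta_n=o(n)$.
\end{enumerate}
\end{theorem}

The proof compares both sides with the largest difference between two phases. For $Q$ supported on $\cL_v\cap\cX^m$, let $\I_j(Q)$ be the mutual information of the channel $W_j$ with input $Q$. Put
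\[
g_m(v)=\max_{Q,i,j}\bigl[\I_i(Q)-\I_j(Q)\bigr],\qquad
\gamma^*=\sup_v\ \limsup_{m\to\infty}\frac{g_m(v)}m,
\]
with $g_m(v)=0$ if $\cL_v\cap\cX^m$ is empty. The first step is to show that a difference between phases can be repeated indefinitely.

\begin{lemma}\label{lem:repeat}
We have $\gamma^*\le\gamma$.
\end{lemma}
\begin{proof}
Fix $v$ with $\cL_v\neq\emptyset$, and fix $0<\eta<1/3$. For each permutation $\pi$ of the form $\pi(\cT_w)$ with $w\in\cL_v$, choose one such word $w_\pi$ and set
\[
\cR_\pi=(\cP\cT_{w_\pi})^{d!-1}\cP\in\Gamma.
\]
Then $\cP\cR_\pi=\cR_\pi$. Since $\pi^{d!}$ is the identity, $\cR_\pi\cT_w$ maps each phase to itself whenever $\pi(\cT_w)=\pi$. Choose $z_\pi\in\cL_v$ with $D(\cT_{z_\pi},\cR_\pi)\le\eta$. These finitely many words have lengths at most some $L_0$, which does not depend on $m$.

Let $Q,i,j$ attain $g_m(v)$. Condition the input $w$ on the value of $\pi(\cT_w)$. By Lemma~\ref{lem:info}a), one of the conditional distributions, say $Q'$ with permutation $\pi$, satisfies
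\begin{equation}\label{eq:Qprime}
\I_i(Q')-\I_j(Q')\ge g_m(v)-2\log d!.
\end{equation}
Write $z=z_\pi$ and $\cR=\cR_\pi$. Let $\hat Q$ be the distribution of $wz$ for $w\sim Q'$.

Take any phase $K_h$, any $\rho_0\in K_h$, and any words $w_1,w_2,\dots$ in the support of $Q'$. Put $\rho_b=\cT_z\cT_{w_b}\rho_{b-1}$. We claim that
\begin{equation}\label{eq:stay}
D(\rho_b,\cP\rho_b)\le2\eta\quad\text{and}\quad\cP\rho_b\in K_h\qquad\text{for all }b\ge0.
\end{equation}
This is clear for $b=0$. For $b\ge1$, the state $\rho_b$ is within $\eta$ of $\cR\cT_{w_b}\rho_{b-1}$, which is fixed by $\cP$. This proves the first assertion. By induction, $\rho_b$ is within $3\eta$ of the state $\cR\cT_{w_b}\cP\rho_{b-1}\in K_h$, and hence so is $\cP\rho_b$. On the other hand, $w_1z\cdots w_bz\in\cL_v$, so by Lemma~\ref{lem:semigroup}a) the state $\cP\rho_b$ lies in a single phase. Distinct phases are at distance $1>3\eta$, so this phase is $K_h$. This proves~\eqref{eq:stay}.

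Under the block-i.i.d.\ input $\hat Q$, the average state $\bar\rho$ at the start of any block is therefore within $2\eta$ of the convex set $K_h$. By Lemmas~\ref{lem:semigroup}c) and~\ref{lem:info}b), $\I(Q',\bar\rho)$ is within $2\eta m\ell+2$ of $\I_h(Q')$. By Lemma~\ref{lem:info}c), $\I(\hat Q,\bar\rho)$ is within $\log d$ of $\I(Q',\bar\rho)$. Now~\eqref{eq:blocks} gives
\[
\bigl|(m+|z|)\,\R(\hat Q,\rho_0)-\I_h(Q')\bigr|\le2\eta m\ell+2+2\log d.
\]
Use this for $h=i$ and for $h=j$. With~\eqref{eq:Qprime} we obtain
\[
g_m(v)\le(m+L_0)\gamma+4\eta m\ell+4+4\log d+2\log d!.
\]
Divide by $m$, let $m\to\infty$, and then let $\eta\to0$.
\end{proof}

The second step is to show that most long blocks are returning words, apart from a short suffix. Fix $0<\epsilon<1/6$. A word $\vx$ of length $m$ is \emph{$v$-regular} if it can be written as $\vx=u_1wu_2u_3$, with $w$ and $u_3$ possibly empty, so that
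\begin{itemize}
\item $u_1w\in\cL_v$ and $|u_1|+|u_2|+|u_3|\le\epsilon m$;
\item $\cT_{u_1}$ and $\cT_{u_2}$ are each within $\epsilon$ of the set $\Gamma_\infty$ belonging to $v$.
\end{itemize}
For a set $\cV$ of words, \emph{$\cV$-regular} means $v$-regular for some $v\in\cV$.

\begin{lemma}\label{lem:regular}
For every stationary process $\rv X$ over $\cX$ there is a finite set $\cV$ such that $\rv X_1^m$ is $\cV$-regular with probability greater than $1-\epsilon$ for all large $m$.
\end{lemma}
\begin{proof}
Let $E_v$ be the set of infinite sequences that begin with $v$ and whose prefixes of length at least $|v|$ all have operator system $\cG(v)$. By~\eqref{eq:G}, the operator systems of the prefixes of a sequence form an increasing chain of subspaces, which must stabilize. So the countably many sets $E_v$ cover all sequences. Choose a finite set $\cV$ such that each $E_v$, $v\in\cV$, has positive probability and their union has probability greater than $1-\epsilon$. It suffices to show that, almost surely on $\{\rv X\in E_v\}$, the word $\rv X_1^m$ is $v$-regular for all large $m$.

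Call $t\ge0$ a \emph{visit} if $(\rv X_{t+1},\rv X_{t+2},\dots)\in E_v$. By Birkhoff's ergodic theorem, the visits have a positive limiting frequency, almost surely on $\{\rv X\in E_v\}$. If $s$ and $t\ge s+|v|$ are visits, then $w=\rv X_{s+1}^t$ begins with $v$ and $wv=\rv X_{s+1}^{t+|v|}$. Hence $w\in\cL_v$.

Choose $L$ so that $\Gamma^L$ lies within $\epsilon$ of $\Gamma_\infty$. Because the frequency is positive, for all large $m$ there are visits
\[
0=s_0<\dots<s_L\le\epsilon m/2,\qquad m-\epsilon m/2\le t_0<\dots<t_L\le m,
\]
any two of which are at least $|v|$ apart. Cutting $\rv X_1^m$ after the positions $s_L$, $t_0$, and $t_L$ gives the required four pieces.
\end{proof}

The third step bounds the contribution of one block. Let $\rv X=\rv X_1^n$ have any distribution. Let $\rv Y$ and $\rv Z$ be outputs from the initial states $\alpha$ and $\beta$, conditionally independent given $\rv X$. For an interval $B$ of positions, the subscripts $<$, $B$, and $>$ refer to the positions before, in, and after $B$. Put
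\[
\rv U=(\rv Y_<,\rv Z_>),\qquad
\delta_B=\MI(\rv X;\rv Y_B|\rv U)-\MI(\rv X;\rv Z_B|\rv U).
\]
By the chain rule, $\delta_B=\MI(\rv X;\rv Y_<,\rv Y_B,\rv Z_>)-\MI(\rv X;\rv Y_<,\rv Z_B,\rv Z_>)$. So for every partition of $\{1,\dots,n\}$ into intervals,
\begin{equation}\label{eq:telescope}
\MI(\rv X;\rv Y)-\MI(\rv X;\rv Z)=\sum_B\delta_B.
\end{equation}

\begin{lemma}\label{lem:block}
Let $\cV$ be a finite set of words and let $c=2+2\log|\cX|+16\ell$. There is an $m_0$, depending only on the channel, $\epsilon$, and $\cV$, such that every interval $B$ of length $m\ge m_0$ satisfies
\[
\delta_B\le m\bigl(\gamma^*+c\epsilon+\ell\,\Pr[\rv X_B\text{ is not $\cV$-regular}]\bigr).
\]
\end{lemma}
\begin{proof}
Fix one decomposition of each $\cV$-regular word of length $m$. Let $\rv C$ be the tuple $(v,u_1,u_2,u_3)$ of $\rv X_B$ if this word is $\cV$-regular, and a special symbol otherwise. It takes at most $1+|\cV|(m+1)^3|\cX|^{\epsilon m}$ values. By Lemma~\ref{lem:info}a), conditioning on $\rv C$ changes $\delta_B$ by at most $2\epsilon m\log|\cX|+O(\log m)$. Since $\rv C$ is a function of $\rv X$, conditioning on one of its values only changes the input distribution. For the special symbol we use $\delta_B\le m\ell$. It therefore suffices to prove
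\begin{equation}\label{eq:regularcase}
\delta_B\le m(\gamma^*+\epsilon+16\epsilon\ell)+4+4\log d
\end{equation}
for large $m$, when $\rv C$ is a constant $(v,u_1,u_2,u_3)$.

Choose $\cA,\cB\in\Gamma_\infty$ within $\epsilon$ of $\cT_{u_1}$ and $\cT_{u_2}$, respectively. Take $\cJ$ for $\cA$ from Lemma~\ref{lem:semigroup}b). Since $\cA\cJ=\cA$,
\begin{equation}\label{eq:insert}
D(\cT_{u_1},\cT_{u_1}\cJ)\le2\epsilon.
\end{equation}
Write $\cJ=\sum_j\cJ_j$, where $\cJ_j$ is the component in the $j$th summand of~\eqref{eq:peripheral}. Each $\cJ_j$ sends positive operators to nonnegative multiples of states in $K_j$.

\textbf{A modified process:} For an input $\vx$ with $\vx_B=u_1wu_2u_3$, define the conditional law of $(\rv Y_<,\rv J,\tilde{\rv Y},\rv Y_>)$ by
\begin{equation}\label{eq:modified}
P(\vy_<,j,\tilde\vy,\vy_>|\vx)=
\tr\cN^{\vy_>|\vx_>}\,\cT_{u_3}\cB\,\cN^{\tilde\vy|u_1w}\,\cJ_j\,\cN^{\vy_<|\vx_<}\alpha.
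\end{equation}
This is a probability distribution, because $\cJ$ is positive and trace-preserving. Define $(\rv Z_<,\rv J',\tilde{\rv Z},\rv Z_>)$ in the same way from $\beta$, independently given $\rv X$.

Let $\rv Y'$ and $\rv Z'$ be the outputs during $w$, in either the original or the modified process. In the original process, the conditional law of $(\rv Y_<,\rv Y',\rv Y_>)$ is
\[
\tr\cN^{\vy_>|\vx_>}\,\cT_{u_3}\cT_{u_2}\,\cN^{\vy'|w}\,\cT_{u_1}\,\cN^{\vy_<|\vx_<}\alpha.
\]
In the modified process it is the same expression with $\cT_{u_1}$ replaced by $\cT_{u_1}\cJ$ and $\cT_{u_2}$ replaced by $\cB$. Apply~\eqref{eq:insert} and $D(\cT_{u_2},\cB)\le\epsilon$ to the memory states conditioned on the earlier outputs. This shows that the two laws differ by at most $3\epsilon$ in total variation. The same holds for $\beta$. So the two laws of $(\rv X,\rv U,\rv Y',\rv Z')$ differ by at most $6\epsilon$.

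\textbf{Comparison:} We transform $\MI(\rv X;\rv Y_B|\rv U)$ in four steps, using Lemma~\ref{lem:info}.
\begin{enumerate}
\item Replace $\rv Y_B$ by $\rv Y'$. The change is at most $\epsilon m\ell$.
\item Pass to the modified process. The change is at most $6\epsilon m\ell+2$.
\item Replace $\rv Y'$ by $\tilde{\rv Y}$. The change is at most $\epsilon m\ell$.
\item Condition on $(\rv J,\rv J')$. The change is at most $2\log d$.
\end{enumerate}
The same steps apply to $\MI(\rv X;\rv Z_B|\rv U)$. Hence
\begin{equation}\label{eq:compare}
\delta_B\le\MI(\rv X;\tilde{\rv Y}|\rv U,\rv J,\rv J')-\MI(\rv X;\tilde{\rv Z}|\rv U,\rv J,\rv J')+16\epsilon m\ell+4+4\log d.
\end{equation}

\textbf{Reduction to two phases:} Since $u_1w\in\cL_v$, identity~\eqref{eq:factor} shows that~\eqref{eq:modified} equals $W_j(\tilde\vy|u_1w)$ times a factor that does not involve $\tilde\vy$. So, given $(\rv X,\rv U,\rv J,\rv J')$, the output $\tilde{\rv Y}$ has law $W_{\rv J}(\cdot|u_1w)$. Likewise $\tilde{\rv Z}$ has law $W_{\rv J'}(\cdot|u_1w)$.

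Fix a value of $(\rv U,\rv J,\rv J')$ with $\rv J=i$ and $\rv J'=j$, and let $Q$ be the conditional distribution of $u_1w$. For this value, the two mutual informations in~\eqref{eq:compare} are $\I_i(Q)$ and $\I_j(Q)$. Their difference is at most $g_{m'}(v)$, where $m'=|u_1w|$ lies between $(1-\epsilon)m$ and $m$. Since $\cV$ is finite, $g_{m'}(v)\le(\gamma^*+\epsilon)m$ for all $v\in\cV$ once $m$ is large. This proves~\eqref{eq:regularcase}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Block-i.i.d.\ inputs are allowed in~\eqref{eq:Delta}, so $\liminf_n\Delta_n/n\ge\gamma$ by Lemma~\ref{lem:rate}. In view of Lemma~\ref{lem:repeat}, it remains to show that
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\frac{\Delta_n}n\le\gamma^*.
\end{equation}
Take a sequence of lengths $n$ that attains the upper limit, with maximizing inputs and initial states. For each $m$, average the distributions of $\rv X_{t+1}^{t+m}$ over $0\le t\le n-m$. After passing to a subsequence, these averages converge for every $m$. The limits are consistent and shift-invariant, so they are the marginals of a stationary process.

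Fix $\epsilon$. Take $\cV$ for this process from Lemma~\ref{lem:regular}, and then take $m$ large enough for Lemmas~\ref{lem:regular} and~\ref{lem:block}. For large $n$ in the subsequence, the probability that $\rv X_{t+1}^{t+m}$ is not $\cV$-regular has average at most $2\epsilon$ over $t$. The same then holds for the average over some residue class of $t$ modulo $m$. The intervals of this class are disjoint, and they leave uncovered only an initial and a final interval, each shorter than $m$. By~\eqref{eq:telescope} and Lemma~\ref{lem:block},
\[
\Delta_n\le n(\gamma^*+c\epsilon+2\epsilon\ell)+2m\ell.
\]
Let $n\to\infty$ and then $\epsilon\to0$. This proves~\eqref{eq:upper}.

Finally, (i) says that $\gamma=0$, which gives (iii). The implications from (iii) to (ii) and from (ii) to (i) are immediate.
\end{proof}

When $\gamma=0$, the limit of $\frac1n\max_Q\I(Q,\rho)$ also exists and is the same for all $\rho$. Indeed, $a_n=\max_Q\min_\rho\I(Q,\rho)$ is superadditive by Lemma~\ref{lem:info}c), and $a_n\le\max_Q\I(Q,\rho)\le a_n+\Delta_n$. In particular, Gallager's lower and upper capacities~\cite[Section~4.6]{Gallager} coincide.

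\subsection{Single-Phase Quantum-State Channels}
Indecomposability is a condition on the memory maps alone. The next theorem identifies the weakest condition of this kind.

\begin{theorem}\label{thm:single}
Let $\mathfrak T$ be a finite nonempty set of CPTP maps on a finite-dimensional memory. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every finite product of maps from $\mathfrak T$ has exactly one phase.
\item Every CC-QSC with finite alphabets whose memory maps belong to $\mathfrak T$ satisfies $\Delta_n=o(n)$.
\end{enumerate}
In particular, the information rate of a single-phase CC-QSC is independent of the initial state for every input process.
\end{theorem}
\begin{proof}
Under (i), we have $r=1$ for every $v$ in Section~\ref{sec:returning}. So $\gamma^*=0$, and~\eqref{eq:upper} gives (ii).

Conversely, suppose that a product $\cT$ has at least two phases, and let $\cP$ be its peripheral projection. The map $\cT^{d!}$ sends each phase to itself, so it has fixed points $\kappa_1\in K_1$ and $\kappa_2\in K_2$. Replace $\cT$ by this power, which leaves $\cP$ unchanged.

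\textbf{The operator system separates the phases:} Let $\{F_a\}$ be Kraus operators of $\cP$, and let $M(\rho)$ be the density matrix with entries $\tr(F_a\rho F_b^\dagger)$. For unit vectors $\psi,\phi$, expanding both sides gives
\[
\tr\bigl[M(|\psi\rangle\langle\psi|)\,M(|\phi\rangle\langle\phi|)\bigr]=\bigl\|\cP(|\psi\rangle\langle\phi|)\bigr\|_2^2.
\]
Take $\psi$ and $\phi$ in the supports of $\kappa_1$ and $\kappa_2$, respectively. Since $\cP\kappa_i=\kappa_i$, each $F_a$ preserves both supports. So $\cP(|\psi\rangle\langle\phi|)$ lies in an off-diagonal block, and it vanishes by~\eqref{eq:peripheral}. It follows that $\tr[M(\kappa_1)M(\kappa_2)]=0$, and so $M(\kappa_1)\ne M(\kappa_2)$. In other words, some $A\in\cG(\cP)$ has $\tr A\kappa_1\ne\tr A\kappa_2$.

The spaces $\cG(\cT^l)$ increase and stabilize. Their final value contains $\cG(\cP)$, because $\cP$ is a limit of powers of $\cT$, and Kraus representations with $d^2$ operators have convergent subsequences. Replacing $\cT$ by a further power, we may assume that $A\in\cG(\cT)$. Write $\cT=\cT_m\cdots\cT_1$ with $\cT_t\in\mathfrak T$.

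\textbf{Choice of measurements:} Let $F_{t,1},\dots,F_{t,k}$ be Kraus operators of $\cT_t$. Choose finitely many vectors $c_a\in\mathbb C^k$ such that the matrices $c_ac_a^\dagger$ span all $k\times k$ matrices and sum to the identity. Any spanning family can be normalized in this way, by multiplying its vectors by the inverse square root of the sum. The operators $E_{t,a}=\sum_ic_a(i)F_{t,i}$ are again Kraus operators of $\cT_t$. The span of the maps $X\mapsto E_{t,a}^\dagger XE_{t,a}$ contains every map $X\mapsto F_{t,i}^\dagger XF_{t,j}$.

For $\mathbf a=(a_1,\dots,a_m)$ put $E_{\mathbf a}=E_{m,a_m}\cdots E_{1,a_1}$. By~\eqref{eq:G} and induction, the operators $E_{\mathbf a}^\dagger E_{\mathbf a}$ span $\cG(\cT)$. So there is an $\mathbf a$ for which the two probabilities $p_i=\tr E_{\mathbf a}\kappa_iE_{\mathbf a}^\dagger$, $i=1,2$, differ.

\textbf{The channel:} The input letters are the pairs $(t,b)$ with $1\le t\le m$ and $b\in\{0,1\}$. On input $(t,b)$, the channel measures the memory with the operators $\{E_{t,a}\}_a$. It outputs an erasure if the outcome is $a_t$, and outputs $b$ otherwise. Its memory maps are the $\cT_t$.

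Send i.i.d.\ blocks $(1,b)\cdots(m,b)$, with one uniform bit $b$ per block. The erasure pattern is independent of the bits, and a bit is lost exactly when its whole block is erased. From the initial state $\kappa_i$, which is fixed by $\cT$, this has probability $p_i$ in every block. The two information rates are $(1-p_1)/m$ and $(1-p_2)/m$, so (ii) fails.
\end{proof}

\section{An Optimal Bound for Indecomposable Channels}\label{sec:bound}
When the memory does forget, the error $o(n)$ can be replaced by a constant. The argument is elementary and rests on Goldstein's maximal coupling~\cite{Goldstein}. For $q\ge2$ and $t>0$, define
\[
\Phi_q(t)\triangleq\inf_{0<s<1/q}\Bigl[\log\frac{1-s}{1-qs}-t\log s\Bigr].
\]
The choice $s=t/(q(1+t))$ gives $\Phi_q(t)\le t\log q+\log(1+t)+\log e$.

\begin{theorem}\label{thm:bound}
Consider a CC-QSC with $q\ge2$ outputs, an input $\rv X_1^n\sim Q$, and states $\alpha,\beta$. If
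\begin{equation}\label{eq:t}
\sum_{k=0}^{n-1}\mathbb E\,D\bigl(\cT_{\rv X_1^k}\alpha,\cT_{\rv X_1^k}\beta\bigr)\le t,
\end{equation}
then $|\I(Q,\alpha)-\I(Q,\beta)|\le\Phi_q(t)$. In particular, an indecomposable channel has $\sup_n\Delta_n\le\Phi_q(\sum_{k\ge0}\tau_k)<\infty$.

For every $q\ge2$ and $t>0$, there are an indecomposable two-state FSMC and initial states $\alpha,\beta$ such that~\eqref{eq:t} holds for all $n$ and the difference tends to $\Phi_q(t)$ under i.i.d.\ uniform inputs.
\end{theorem}
\begin{proof}
For each input $\vx$, couple the outputs $\rv Y$ and $\rv Z$ from $\alpha$ and $\beta$ in stages $k=0,1,\dots,n$. At stage $k$, within each class of sequences that agree after position $k$, pair as much of the unpaired mass of the two laws as possible. All earlier pairs lie within single classes. So after stage $k$, the paired mass in a class is the smaller of its two probabilities.

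Let $\rv N$ be the last position at which $\rv Y$ and $\rv Z$ differ, or $0$ if there is none. Then $\Pr[\rv N>k|\vx]$ is at most the total variation distance between the two laws of the outputs after position $k$. This is at most $D(\cT_{\vx_1^k}\alpha,\cT_{\vx_1^k}\beta)$. Hence $\mathbb E\,\rv N\le t$.

Identify $\cY$ with $\mathbb Z_q$, and let $\rv E=\rv Y-\rv Z$, padded with zeros. Each of $\rv Y,\rv Z$ is determined by the other and $\rv E$, so $|\MI(\rv X;\rv Y)-\MI(\rv X;\rv Z)|\le\Ent(\rv E)$. For a finitely supported sequence $\mathbf e$, let $N(\mathbf e)$ be its last nonzero position. Exactly $(q-1)q^{k-1}$ sequences have $N(\mathbf e)=k\ge1$. Therefore
\[
P_s(\mathbf e)=\frac{1-qs}{1-s}\,s^{N(\mathbf e)}
\]
is a probability distribution for $0<s<1/q$. The inequality $\Ent(\rv E)\le-\mathbb E\log P_s(\rv E)$ proves the bound.

For optimality, put $\lambda=qs$ and $p=(q-1)s/(1-s)$, and choose $s\in(0,1/q)$ so that $p/(1-\lambda)=t$. Take an additive-noise channel on $\mathbb Z_q$ with a good and a bad state. The good state is noiseless and absorbing. In the bad state, with probability $\lambda$ the channel adds uniform noise and stays bad. Otherwise it adds uniform nonzero noise and becomes good.

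Let $\alpha$ be the good state, and let $\beta$ be bad with probability $p$. The distance after $k$ steps is $p\lambda^k$, so~\eqref{eq:t} holds. Under $\beta$, the noise sequence $\rv E$ is zero with probability $1-p=P_s(\mathbf 0)$. It takes a value $\mathbf e$ with $N(\mathbf e)=k\ge1$ with probability
\[
\frac{p\lambda^{k-1}(1-\lambda)}{(q-1)q^{k-1}}=P_s(\mathbf e).
\]
Also $\mathbb E\,N(\rv E)=t$. Under uniform inputs, the difference of the mutual informations is $\Ent(\rv E_1^n)$. This tends to $\Ent(\rv E)=\log\frac{1-s}{1-qs}-t\log s\ge\Phi_q(t)$, and the bound already proved gives equality.
\end{proof}

\section{Example: Erasure Channels with an Idle Input}\label{sec:example}
The following channel resembles the quantum Gilbert--Elliott channel of~\cite{CV}, but it has an input that does not probe the memory. The memory is a qubit, the inputs are $0,1,*$, and the outputs are $0,1,?,*$.
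\begin{itemize}
\item On the idle input $*$, the output is $*$.
\item On input $b\in\{0,1\}$, the memory is measured in the basis $|0\rangle,|1\rangle$. The output is $b$ for the first outcome and $?$ for the second.
\item After every use, the memory is rotated by $U_\theta=\left[\begin{smallmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{smallmatrix}\right]$.
\end{itemize}
Idle inputs act unitarily, so the channel is not indecomposable for any $\theta$. Protasov and Jungers~\cite{PJ} used a similar interplay between a rotation and a projection to obtain fractional growth of matrix products.

\begin{proposition}\label{prop:example}
For this channel the following hold.
\begin{enumerate}[label=\alph*)]
\item If $\theta/\pi$ is irrational, the channel is single-phase and $\Delta_n=o(n)$. If $\theta/\pi$ is rational, then $\gamma>0$.
\item If $2\theta/\pi$ is the golden ratio, then $\Delta_n=\Theta(n^{2/3})$.
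\item For every positive sequence $\epsilon_n\to0$, there is a $\theta$ with $\theta/\pi$ irrational such that $\Delta_n>n\epsilon_n$ for infinitely many $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Two successive measurements $k$ steps apart have different outcomes with probability $\sin^2k\theta$. The second measurement therefore multiplies the distance between two evolving memory states by $|\cos2k\theta|$.

\textbf{Proof of a):} Let $\theta/\pi$ be irrational. If $w$ consists of idle letters, then $\cT_w$ is unitary and has one phase. Otherwise the powers of $\cT_w$ tend to zero on traceless operators, since $|\cos2k\theta|<1$ for all $k\ge1$, and again there is one phase. Theorem~\ref{thm:single} applies.

If $k\theta/\pi$ is an integer, send independent uniform bits at the times $1,1+k,1+2k,\dots$, and idle otherwise. From $|0\rangle$ all the bits arrive, and from $|1\rangle$ none do. So $\Delta_n\ge n/k$, and $\gamma\ge1/k$.

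\textbf{Proof of b):} Let $M=\lfloor n^{1/3}\rfloor$. By Dirichlet's approximation theorem, there is a $k$ with $1\le k\le M$ and $\sin^2k\theta\le\pi^2/M^2$. Send $l=\lfloor M^2/40\rfloor$ independent uniform bits, $k$ steps apart and starting at time $1$. With probability at least $3/4$, all $l$ measurements agree. The mutual information is the expected number of unerased bits. This is at least $3l/4$ from $|0\rangle$ and at most $l/4$ from $|1\rangle$. Hence $\Delta_n\ge l/2$.

For the upper bound, note that the set $\rv S$ of idle positions is a function of the input and also of the output. So $\MI(\rv X;\rv Y)=\Ent(\rv S)+\MI(\rv X;\rv Y|\rv S)$, and it suffices to treat inputs with $\rv S$ fixed. Regard each bit, together with the idle letters just before it, as one letter of a CC-QSC with three outputs. Let $k_1,k_2,\dots$ be the gaps between successive bits.

The golden ratio is badly approximable, so $|\cos2k\theta|\le e^{-a/k^2}$ for some $a>0$ and all $k\ge1$. After $j+1$ of the new letters, the distance between the memory states is at most
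\[
\exp\Bigl(-a\sum_{i=1}^jk_i^{-2}\Bigr)\le\exp(-aj^3/n^2),
\]
by convexity and $\sum_ik_i\le n$. The sum of these bounds over $j$ is $O(n^{2/3})$. Now apply Theorem~\ref{thm:bound}.

\textbf{Proof of c):} For fixed $n$, $\Delta_n$ is continuous in $\theta$. So for each $N$, the set of $\theta$ with $\Delta_n>n\epsilon_n$ for some $n\ge N$ is open. By the proof of a), it contains every rational multiple of $\pi$. By Baire's theorem, the intersection of these sets over $N$ contains an irrational multiple of $\pi$.
\end{proof}

A variant shows that Theorem~\ref{thm:single} needs a finite input alphabet. Let $\theta/\pi$ be irrational and remove the idle input. Let the sender choose, with each bit, an angle $\phi$ that selects the measurement basis $U_\phi|0\rangle,U_\phi|1\rangle$. Under a periodic input, one period contracts distances by $\prod_t|\cos2(\phi_t+\theta-\phi_{t+1})|$. This product is less than $1$, because the angles $\phi_t+\theta-\phi_{t+1}$ add up to a positive integer multiple of $\theta$. So every word has one phase. Yet the choice $\phi_t=(t-1)\theta$ delivers every bit from $|0\rangle$ and none from $|1\rangle$.

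The conditions in Theorems~\ref{thm:main} and~\ref{thm:single} involve words of all lengths. They cannot be replaced by an effective finite test, such as Thomasian's test for indecomposable FSMCs~\cite{Thomasian}.

\begin{proposition}\label{prop:undecidable}
No algorithm decides, for a CC-QSC given by rational Kraus operators, whether $\Delta_n=o(n)$.
\end{proposition}
\begin{proof}
Blondel, Jeandel, Koiran, and Portier~\cite[Theorem~2.1]{BJKP} proved that the following problem is undecidable. Given rational orthogonal matrices $U_1,\dots,U_k$, a rational unit vector $\psi$, and a rational orthogonal projection $\Pi$, is there a nonempty word $i_1\cdots i_m$ with $\|\Pi U_{i_m}\cdots U_{i_1}\psi\|=1$?

Let the memory consist of a flag qubit and a register on which the $U_i$ act. The input $i$ applies $U_i$ and outputs $?$. The input $(i,b)$, where $b$ is a bit, applies $U_i$ and measures the flag. It outputs $b$ if the flag is $0$, and $?$ otherwise. It then measures $\{\Pi,I-\Pi\}$, sets the flag to $1$ on the second outcome, and resets the register to $\psi$. All this can be written with rational Kraus operators.

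If the required word exists, repeat it with a fresh uniform bit attached to its last letter. The rate is $1/m$ from $|0\rangle\otimes\psi$ and $0$ from $|1\rangle\otimes\psi$.

Suppose that no such word exists. If $w$ carries no bit, then $\cT_w$ is unitary. If $w$ carries a bit, then after the first reset each repetition of $w$ sets the flag permanently to $1$ with a fixed positive probability. So the powers of $\cT_w$ converge to a map of rank one. The channel is single-phase, and $\Delta_n=o(n)$ by Theorem~\ref{thm:single}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For CC-QSCs with finite alphabets and finite-dimensional memory, block-i.i.d.\ inputs determine the worst-case effect of the initial state on the information rate. Among conditions on the memory maps, the single-phase condition is exactly the one that rules this effect out. Indecomposability gives more, namely a bounded effect on the total mutual information.

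Theorem~\ref{thm:main} concerns the worst pair of initial states, and it gives no formula for a prescribed pair. We have not considered feedback, entangled inputs, or joint measurements.

\end{document}
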